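# SMOOTHED ANALYSIS OF THE ROBUST ISOLATED CALMNESS FOR CONVEX PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the modulus of robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping of a convex program at a Gaussian canonical perturbation of variance $\sigma^2$. The constraint set may be any closed convex set. Fix a compact set $W$ of Gaussian width $w(W)>0$. With probability at least $1-\delta$, if a KKT point lies in $W$, then the mapping is robustly isolated calm there, on an explicit neighborhood and with modulus $O(w(W)/(\sigma\delta))$. This follows from a dimension-free tail bound for monotone mappings, which is sharp up to an absolute constant. As an application, consider a linear conic program over any closed convex cone, with normalized and Gaussian perturbed data. With high probability, either it has no KKT point, or ADMM and PDHG reach accuracy $\varepsilon$ in a number of iterations that is polynomial in the dimension and $1/\sigma$ and logarithmic in $1/\varepsilon$. The estimate of the modulus extends neither to nonconvex problems nor to the Aubin property.

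**1. Introduction.** We study the family of problems

$$\min\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad G(x)+b\in\mathcal K,\tag{1}$$

indexed by $p=(a,b)\in\mathcal X\times\mathcal Y$. Here $\mathcal X$ and $\mathcal Y$ are Euclidean spaces of total dimension $N$, the functions $f:\mathcal X\to\mathbb R$ and $G:\mathcal X\to\mathcal Y$ are continuously differentiable, and $\mathcal K\subset\mathcal Y$ is a nonempty closed convex set with support function $h_{\mathcal K}$. Let $S_{\rm KKT}(p)$ be the set of pairs $z=(x,y)$ such that

$$a=\nabla f(x)+G'(x)^*y,\qquad b\in-G(x)+\partial h_{\mathcal K}(y).\tag{2}$$

We call (1) *convex* if $f$ is convex and $\langle y,G(\cdot)\rangle$ is convex for every $y\in\operatorname{dom}h_{\mathcal K}$.

Ding, Sun and Zhang [9] considered $C^2$ data, a $C^2$-cone reducible set $\mathcal K$, and a local minimizer satisfying Robinson's constraint qualification. They proved that $S_{\rm KKT}$ is robustly isolated calm exactly when the strict Robinson constraint qualification (SRCQ) and the second order sufficient condition (SOSC) hold. The property is important because it makes proximal and splitting methods converge linearly [14, 25]. The rate, however, depends on the modulus, and the time at which this rate sets in depends on the size of the neighborhood. The SRCQ and the SOSC alone bound neither.

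EXAMPLE 1. *Let $f=0$, $G(x)=x$ and $\mathcal K=[-1,1]^n$. If no entry of $a$ vanishes, the only KKT point is $(\operatorname{sign}(a)-b,\,a)$, and it satisfies the SRCQ and the SOSC. Moving $a_i$ to zero allows $x_i$ to jump by $2$. So on any ball of radius larger than $\min_i|a_i|$, the modulus is at least $2/\min_i|a_i|$.*

The bad parameters in Example 1 are rare. We ask whether this is so for every convex problem, in the sense of the smoothed analysis of Spielman and Teng [27]. Thus $f$, $G$, $\mathcal K$ and $\bar p$ are arbitrary, and

$$p=\bar p+\sigma g,\tag{3}$$

where $\sigma>0$ and $g$ is a standard Gaussian vector. All conclusions concern the perturbed instance.

The qualitative answer is classical. Maximal monotone mappings are differentiable almost everywhere in their domains (Mignot [22]; see also [1]), and Rockafellar [25] connected this with the linear convergence of the proximal point algorithm. Generic nondegeneracy and strict complementarity are studied in [2, 11, 23]. Recent papers prove local linear convergence of the alternating direction method of multipliers (ADMM) and the primal-dual hybrid gradient method (PDHG) for semidefinite and related programs under such conditions [10, 15, 16]. Their constants depend on the instance.

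Polynomial probabilistic bounds are known for polyhedral problems. The closest results are those of Anagnostides and Sandholm [4] for Gaussian perturbed matrix games and of Xiong [28] for restarted PDHG on random linear programs. Random linear objectives over binary sets are treated in [5, 13]. Dunagan, Spielman and Teng [12] bound Renegar's condition number for smoothed linear programs. We know of no polynomial smoothed bound on the modulus of $S_{\rm KKT}$ even for linear semidefinite programming.

Our main result, Theorem 9, gives such a bound for every monotone mapping with closed graph. Its only geometric ingredient is the Gaussian width

$$w(Z):=\mathbb E\max_{z\in Z}\langle g,z\rangle$$

of a compact set $Z$ in which solutions are sought. The probability that the modulus on all of $Z$ exceeds $t$ is at most $2000\,w(Z)/(\sigma t)$. For every $Z$ with at least two points, the constant cannot be replaced by a number below $1$. In Theorem 11 we deduce that a convex problem (1) is robustly isolated calm with an explicit modulus and an explicit radius. In Theorem 14 we perturb all the data of a normalized linear conic program. No bound on the solution is then needed, and we obtain a polynomial iteration bound, with high probability, for the unmodified ADMM and PDHG on the instances that have a KKT point.

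For the subdifferential of a convex function, measure estimates of this type can be derived by touching the graph with paraboloids, as in the Aleksandrov-Bakelman-Pucci method [7]. A KKT mapping has a skew part, so it is not such a subdifferential. We use instead the maximal ergodic inequality for the Ornstein-Uhlenbeck semigroup. The idea of obtaining dimension-free Lipschitz estimates from that inequality is due to Ambrosio, Bruè and Trevisan [3], who treat Sobolev functions. Our key step is Lemma 7. For a firmly nonexpansive mapping, it controls all increments from a point by averages of the divergence alone, together with a width of the range.

Section 2 collects the tools. Section 3 proves the tail bound and its sharpness. Section 4 treats $S_{\rm KKT}$ and gives two counterexamples to stronger statements. Section 5 is devoted to algorithms, and Section 6 concludes.

**2. Preliminaries.** Let $\mathcal E$ be a Euclidean space of dimension $N$, with closed unit ball $\mathbb B$. We write $\gamma$ both for the standard Gaussian measure and for its density. The projection onto a closed convex set $C$ is $\Pi_C$, and its normal cone mapping is $\mathcal N_C$.

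DEFINITION 1 (cf. [9, Definition 2]). *A mapping $S:\mathcal E\rightrightarrows\mathcal E$ is robustly isolated calm at $p$ for $z\in S(p)$, with modulus $\kappa$, if there are neighborhoods $\mathcal U$ of $p$ and $\mathcal V$ of $z$ such that*

$$\emptyset\ne S(q)\cap\mathcal V\subset z+\kappa\|q-p\|\mathbb B\qquad\forall\,q\in\mathcal U.$$

We shall estimate a quantity that involves no unspecified neighborhoods.

DEFINITION 2. *For a nonempty compact set $Z\subset\mathcal E$, let $\kappa_Z(p)\in[0,\infty]$ be the infimum of all $t\ge0$ such that*

$$\|z'-z\|\le t\|q-p\|\qquad\forall\,z\in S(p)\cap Z,\quad q\in\mathcal E,\quad z'\in S(q)\cap Z.$$

Thus $\kappa_Z(p)=0$ if $S(p)\cap Z$ is empty, and $\kappa_Z(p)=\infty$ if it contains two points. If $S$ has a closed graph, then $\{\kappa_Z>t\}$ is a countable union of compact sets, hence measurable.

Recall that $S$ is monotone if $\langle z'-z,q-p\rangle\ge0$ whenever $z\in S(p)$ and $z'\in S(q)$.

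LEMMA 3 ([26, Chapter 12]).

(i) *Every monotone mapping has a maximal monotone extension. A maximal monotone mapping has a closed graph and convex values.*

(ii) *The sum of two maximal monotone mappings is maximal monotone if the relative interiors of their domains meet. This holds if one domain meets the interior of the other.*

(iii) *If $F$ is continuous and monotone on a nonempty closed convex set $C$, then $F+\mathcal N_C$ is maximal monotone.*

(iv) (Minty) *If $S$ is maximal monotone, then $J=(I+S)^{-1}$ is single-valued and nonexpansive on $\mathcal E$. With $V=I-J$, one has $z\in S(p)$ if and only if $V(p+z)=z$. Moreover, $V$ is firmly nonexpansive:*

$$\|V(u')-V(u)\|^2\le\langle V(u')-V(u),u'-u\rangle.\tag{4}$$

The Gaussian width is unchanged by translations and by taking convex hulls. It is additive under Minkowski sums, and

$$w(R\mathbb B)\le R\sqrt N,\qquad\operatorname{diam}Z\le\sqrt{2\pi}\,w(Z).\tag{5}$$

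The second inequality follows from $2w(Z)\ge\mathbb E|\langle g,z-z'\rangle|$ for $z,z'\in Z$. We also need Gaussian integration by parts and Gaussian concentration (see [18] for the latter).

LEMMA 4. *If $V:\mathcal E\to\mathcal E$ is Lipschitz, $u\in\mathcal E$ and $r>0$, then*

$$\mathbb E\langle V(u+rg),g\rangle=r\,\mathbb E\operatorname{div}V(u+rg).$$

*If $h:\mathcal E\to\mathbb R$ is $L$-Lipschitz, then $\mathbb Ee^{h(g)}\le e^{\mathbb Eh(g)+L^2/2}$.*

For $\tau>0$ put $r_\tau=(1-e^{-2\tau})^{1/2}$. For a bounded Borel function $\varphi\ge0$, the Ornstein-Uhlenbeck semigroup and its maximal function are

$$P_\tau\varphi(u)=\mathbb E\varphi(e^{-\tau}u+r_\tau g),\qquad\varphi^*(u)=\sup_{\theta>0}\frac1\theta\int_0^\theta P_\tau\varphi(u)\,d\tau.$$

LEMMA 5 (Hopf, Dunford and Schwartz). *For every $\alpha>0$, one has $\gamma\{\varphi^*>\alpha\}\le\alpha^{-1}\int\varphi\,d\gamma$.*

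*Proof.* Let $P$ be a positive linear contraction of $L^1(\gamma)$ with $P1=1$. Hopf's inequality [17, Chapter 1] says that the set where $\sup_kk^{-1}\sum_{i<k}P^i\varphi>\alpha$ has measure at most $\alpha^{-1}\int\varphi\,d\gamma$. Apply it to $P=P_{1/j}$. The function $\tau\mapsto P_\tau\varphi(u)$ is bounded and continuous on $(0,\infty)$, so its Riemann sums converge. Hence a point with $\varphi^*(u)>\alpha$ lies in these sets for all large $j$. Fatou's lemma gives the claim. □

For a maximal monotone mapping, a bound on $\kappa_Z$ also guarantees that perturbed solutions exist.

LEMMA 6. *Let $S$ be maximal monotone and $z\in S(p)$. Suppose that $z+r\mathbb B\subset Z$ and $\kappa_Z(p)\le t$, where $r,t>0$. Then*

$$\emptyset\ne S(q)\subset z+t\|q-p\|\mathbb B\qquad\text{whenever }\|q-p\|<r/t.$$

*Proof.* For $\mu>0$ put $z_\mu=(I+\mu^{-1}S^{-1})^{-1}(z+q/\mu)$. This resolvent depends continuously on $\mu$, and $z_\mu\in S(q_\mu)$ with $q_\mu=q-\mu(z_\mu-z)$. Monotonicity gives $\langle q_\mu-p,z_\mu-z\rangle\ge0$, so

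$$\|q_\mu-p\|^2+\mu^2\|z_\mu-z\|^2\le\|q-p\|^2.$$

In particular, $z_\mu\to z$ as $\mu\to\infty$. Whenever $\|z_\mu-z\|\le r$, Definition 2 yields $\|z_\mu-z\|\le t\|q-p\|<r$. By continuity, this bound holds for all $\mu>0$. A cluster point as $\mu\downarrow0$ then belongs to $S(q)\cap(z+t\|q-p\|\mathbb B)$.

The convex set $S(q)$ has no point whose distance from $z$ lies in $(t\|q-p\|,r]$. It is therefore contained in $z+t\|q-p\|\mathbb B$. □

**3. The modulus of a monotone mapping.** For a compact set $Z$ define

$$\omega(u)=\max_{z,z'\in Z}\langle z-z',u\rangle,\qquad\text{so that}\quad\int\omega\,d\gamma=2w(Z).$$

If $V$ satisfies (4), it is monotone and nonexpansive. Hence $\varphi=\operatorname{div}V$ exists almost everywhere and takes values in $[0,N]$. We set $\varphi=0$ where $V$ is not differentiable.

LEMMA 7. *Let $V:\mathcal E\to Z$ satisfy (4), let $\operatorname{diam}Z\le1/10$, and put $\varphi=\operatorname{div}V$. If*

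$$\varphi^*(u)\le\frac1{1000}\qquad\text{and}\qquad\omega(u)\le\frac1{400},\tag{6}$$

*then $\|V(u+v)-V(u)\|\le\|v\|/2$ for every $v\in\mathcal E$.*

*Proof.* By the bound on the diameter, we may assume that $0<\|v\|<1/5$. We shall compare both $V(u)$ and $V(u+v)$ with the average of $V$ over one half of a Gaussian cloud around $u$.

First we choose the size of the cloud. Let

$$\lambda(\theta)=\sqrt{2/\pi}\;\frac1\theta\int_0^\theta r_\tau\,d\tau.$$

For $\tau\le1/10$ we have $r_\tau^2\ge2\tau(1-\tau)\ge9\tau/5$. Thus $\lambda(\theta)^2\ge8\theta/(5\pi)\ge\theta/2$ for $\theta\le1/10$, and in particular $\lambda(1/10)>1/5$. Since $\lambda$ is continuous and tends to $0$ at $0$, there is $\theta\in(0,1/10]$ with

$$\lambda(\theta)=\|v\|,\qquad\theta\le2\|v\|^2.$$

Let $\tau$ be uniformly distributed on $(0,\theta)$ and independent of $g$. Put

$$\xi=r_\tau g-(1-e^{-\tau})u,\qquad\Delta=V(u+\xi)-V(u),\qquad Q=\mathbb E\langle\Delta,\xi\rangle.$$

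By (4), $\langle\Delta,\xi\rangle\ge\|\Delta\|^2$ at every sample point. Apply Lemma 4 conditionally on $\tau$, and use $r_\tau^2\le2\theta$ and $1-e^{-\tau}\le\tau$. This gives

$$Q=\mathbb E\big[r_\tau^2P_\tau\varphi(u)\big]-\mathbb E\big[(1-e^{-\tau})\langle\Delta,u\rangle\big]\le2\theta\varphi^*(u)+\frac\theta2\,\omega(u).$$

It follows from (6) that

$$2Q+\frac\theta2\,\omega(u)\le\theta\Big(\frac4{1000}+\frac3{800}\Big)\le\frac\theta{128}\le\frac{\|v\|^2}{64}.\tag{7}$$

Next, let $\chi=2$ if $\langle g,v\rangle>0$ and $\chi=0$ otherwise. Then $\mathbb E\chi=1$, $\mathbb E\chi^2=2$ and $\mathbb E[\chi g]=\sqrt{2/\pi}\,v/\|v\|$. Our choice of $\theta$ gives

$$\mathbb E[\chi\xi]=v-su,\qquad\text{where }s=\mathbb E(1-e^{-\tau})\in[0,\theta/2].$$

Put $m=\mathbb E[\chi\Delta]$ and $d=V(u+v)-V(u)$. By the Cauchy-Schwarz inequality and (7),

$$\|m\|^2\le2\,\mathbb E\|\Delta\|^2\le2Q\le\|v\|^2/64.$$

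Finally, use Jensen's inequality and apply (4) to the points $u+\xi$ and $u+v$:

$$\begin{aligned}\|m-d\|^2&\le\mathbb E\big[\chi\|\Delta-d\|^2\big]\le\mathbb E\big[\chi\langle\Delta-d,\xi-v\rangle\big]\\&=\mathbb E\big[\chi\langle\Delta,\xi\rangle\big]-\langle m,v\rangle+s\langle d,u\rangle\\&\le2Q+\|m\|\|v\|+\frac\theta2\,\omega(u)\le\frac9{64}\|v\|^2.\end{aligned}$$

In the last line we used $\chi\le2$ and $\langle\Delta,\xi\rangle\ge0$. Therefore $\|d\|\le\|v\|/8+3\|v\|/8=\|v\|/2$. □

Lemma 7 is formulated in Minty's variable $u=p+z$. We now return to the parameter $p$.

PROPOSITION 8. *Let $S$ be maximal monotone, with range in a compact set $Z$ that contains the origin. Then $\gamma\{\kappa_Z>1\}\le2000\,w(Z)$.*

*Proof.* Write $\eta=w(Z)$. We may assume that $\eta<1/2000$, so that $\operatorname{diam}Z\le1/10$ by (5). Let $J$ and $V$ be as in Lemma 3(iv). Then $V$ takes values in $Z$. By Lemma 4, $\varphi=\operatorname{div}V$ satisfies

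$$\int\varphi\,d\gamma=\mathbb E\langle V(g),g\rangle\le\eta.$$

Let $B$ be the set of points at which (6) fails. Lemma 5 and Markov's inequality give

$$\gamma(B)\le1000\eta+400\cdot2\eta=1800\eta.$$

Suppose that $p\notin J(B)$, and let $z\in S(p)$ and $z'\in S(q)$. The point $u=p+z$ satisfies $J(u)=p$, so $u\notin B$. Lemma 7 with $v=(q-p)+(z'-z)$ yields

$$\|z'-z\|\le\tfrac12\|q-p\|+\tfrac12\|z'-z\|.$$

Hence $\kappa_Z(p)\le1$. We have shown that $\{\kappa_Z>1\}\subset J(B)$.

It remains to measure $J(B)$. Since $J$ is nonexpansive, $|\det J'|\le1$ almost everywhere. Also,

$$\gamma(J(u))=\gamma(u)\,e^{\langle u,V(u)\rangle-\|V(u)\|^2/2}\le\gamma(u)\,e^{h_Z(u)}.$$

As $0\in Z$, the support function $h_Z$ is nonnegative and Lipschitz with constant $\operatorname{diam}Z\le\sqrt{2\pi}\,\eta$. The area formula and Lemma 4 now give

$$\gamma(J(B))\le\int_Be^{h_Z}d\gamma\le\gamma(B)+\int(e^{h_Z}-1)\,d\gamma\le1800\eta+e^{\eta+\pi\eta^2}-1\le1802\eta.\qquad□$$

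Extension and rescaling turn Proposition 8 into our main result.

THEOREM 9. *Let $S:\mathcal E\rightrightarrows\mathcal E$ be monotone with closed graph, let $Z$ be nonempty and compact, and let $p$ be given by (3). Then*

$$\mathbb P\{\kappa_Z(p)>t\}\le\frac{2000\,w(Z)}{\sigma t}\qquad\forall\,t>0.\tag{8}$$

*Proof.* There is nothing to prove if the range of $S$ misses $Z$. Otherwise, let $T$ be a maximal monotone extension of $S^{-1}$. For $\epsilon>0$ put $Z'=\operatorname{conv}Z+\epsilon\mathbb B$. By Lemma 3(ii), $S'=(T+\mathcal N_{Z'})^{-1}$ is maximal monotone. Its range lies in $Z'$, and $S(q)\cap Z\subset S'(q)$ for all $q$.

Fix $z_0\in Z$ and define

$$\widetilde S(q)=\frac{S'(\bar p+\sigma q)-z_0}{\sigma t},\qquad\widetilde Z=\frac{Z'-z_0}{\sigma t}.$$

If $\kappa_Z(\bar p+\sigma g)>t$, then the quantity of Definition 2 for $\widetilde S$ and $\widetilde Z$ exceeds $1$ at $g$. By Proposition 8, this has probability at most $2000\,w(Z')/(\sigma t)$. Let $\epsilon\downarrow0$. □

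REMARK 1. *The dimension does not appear in (8). For instance, let $S=(F+\mathcal N_Z)^{-1}$ be the solution mapping of a variational inequality, with $F$ continuous and monotone on the unit simplex $Z\subset\mathbb R^N$, $N\ge2$. Then $w(Z)\le\sqrt{2\ln N}$. With probability at least $1-\delta$, the global modulus is $O(\sqrt{\ln N}/(\sigma\delta))$, whatever $F$ is.*

Linear programs already show that the Gaussian width is the correct quantity.

PROPOSITION 10. *Let $\bar p=0$.*

(i) *For every compact set $Z$ with at least two points, there is a maximal monotone $S$ such that $\mathbb P\{\kappa_Z(p)>t\}\ge w(Z)/(\sigma t)$ for all large $t$.*

(ii) *For $Z=R\mathbb B$, there is a maximal monotone $S$ such that $\mathbb P\{\kappa_Z(p)>t\}\ge\frac13\min\{1,R\sqrt N/(\sigma t)\}$ for all $t>0$.*

*Proof.* (i) Choose a polytope $C$ with vertices in $Z$ and $w(C)>w(Z)/2$. Let $S=\partial h_C$, the solution mapping of $\max_{z\in C}\langle p,z\rangle$. For an edge $e=[z,z']$ of length $|e|$, the normal cones at $z$ and $z'$ share a facet $F_e$ orthogonal to $z'-z$. The divergence theorem, applied on the normal cone of each vertex, gives

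$$w(C)=-\int\langle\nabla h_C,\nabla\gamma\rangle\,du=\sum_e|e|\int_{F_e}\gamma\,d\mathcal H^{N-1}.$$

Choose compact sets $F'_e\subset\operatorname{ri}F_e$ for which the corresponding sum still exceeds $w(Z)/2$. Consider the open-ended cylinders over $F_e'$ of half-height $|e|/(\sigma t)$. For large $t$ they are disjoint, and each lies in the union of the two adjacent normal cones. If $g$ lies in one of them, take for $q$ the projection of $p=\sigma g$ onto $F_e$. Then $S(q)$ contains both ends of $e$, so $\kappa_Z(p)>t$. Consequently,

$$\liminf_{t\to\infty}\sigma t\,\mathbb P\{\kappa_Z(p)>t\}\ge2\sum_e|e|\int_{F_e'}\gamma\,d\mathcal H^{N-1}>w(Z).$$

(ii) Take $S=\partial h_C$ with $C=[-R/\sqrt N,R/\sqrt N]^N$. As in Example 1, $\kappa_Z(p)>t$ if some $|g_i|$ is less than $s=2R/(\sqrt N\sigma t)$. These $N$ events are independent, and each has probability at least $\min\{s,1\}/2$. Put $\alpha=\min\{1,R\sqrt N/(\sigma t)\}$. Their union has probability at least $1-e^{-\alpha/2}\ge\alpha/3$. □

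**4. The robust isolated calmness of $S_{\rm KKT}$ at a Gaussian parameter.** Suppose that (1) is convex, and let $C=\mathcal X\times\operatorname{cl}\operatorname{dom}h_{\mathcal K}$. On $C$, the Lagrangian $f(x)+\langle y,G(x)\rangle$ is convex in $x$ and affine in $y$. Hence

$$F(x,y)=(\nabla f(x)+G'(x)^*y,\,-G(x))$$

is continuous and monotone on $C$. Adding the normal cone of $\operatorname{cl}\operatorname{dom}h_{\mathcal K}$ does not change $\partial h_{\mathcal K}$. So, by (2), $S_{\rm KKT}^{-1}$ is the sum of $F+\mathcal N_C$ and the subdifferential of $(x,y)\mapsto h_{\mathcal K}(y)$. Parts (ii) and (iii) of Lemma 3 show that $S_{\rm KKT}$ is maximal monotone.

THEOREM 11. *Suppose that problem (1) is convex. Let $W\subset\mathcal X\times\mathcal Y$ be a fixed compact set with at least two points, let $p$ be given by (3), and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds. If $S_{\rm KKT}(p)$ contains a point $z\in W$, then $S_{\rm KKT}(p)=\{z\}$ and*

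$$\emptyset\ne S_{\rm KKT}(q)\subset z+\frac{4000\,w(W)}{\sigma\delta}\|q-p\|\,\mathbb B\qquad\text{whenever }\ \|q-p\|<\frac{\sigma\delta}{4000\sqrt N}.$$

*Proof.* Put $r=w(W)/\sqrt N$, $Z=W+r\mathbb B$ and $t=4000\,w(W)/(\sigma\delta)$. By (5), $w(Z)\le2w(W)$. Theorem 9 gives $\kappa_Z(p)\le t$ with probability at least $1-\delta$. Now apply Lemma 6. Its case $q=p$ gives the uniqueness. □

For $W=R\mathbb B$, the modulus is at most $4000R\sqrt N/(\sigma\delta)$. The radius does not depend on $f$, $G$, $\mathcal K$ or $W$.

For $C^2$ data and $C^2$-cone reducible sets, the Aubin property of $S_{\rm KKT}$ is equivalent to strong regularity [21], and it is strictly stronger than robust isolated calmness [9]. For general $\mathcal K$ it has no counterpart of Theorem 11.

EXAMPLE 2. *Let $\{v_k\}$ be dense in the unit circle of $\mathbb R^2$. Take $f=0$, $G(x)=x$ and $\mathcal K=\sum_k2^{-k}[-v_k,v_k]$. Then*

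$$S_{\rm KKT}(a,b)=(\partial h_{\mathcal K}(a)-b)\times\{a\}.$$

*This set is not a singleton if $a$ is orthogonal to some $v_k$, and such parameters are dense. A monotone mapping with the Aubin property is single-valued near the reference parameter. Indeed, let $z,z'\in S(q)$, and suppose that $z$ is a limit of points of $S(q+s(z'-z))$ as $s\downarrow0$. Monotonicity then gives $\langle z-z',z'-z\rangle\ge0$. Hence $S_{\rm KKT}$ has the Aubin property at no point of its graph.*

Convexity cannot be dropped from Theorem 11, even at global minimizers and for locally polyhedral sets.

EXAMPLE 3. *For $j\ge1$ let $\ell_j=8^{-j}$. Define the periodic function*

$$\pi_j(u)=(u-k\ell_j)((k+1)\ell_j-u)\qquad\text{for }u\in[k\ell_j,(k+1)\ell_j],\ k\in\mathbb Z.$$

*Then $u^2+\pi_j(u)$ is convex and piecewise linear. Define $A\in\mathbb R^{n\times n}$ by $(Ax)_1=x_1$ and $(Ax)_j=x_j-2x_{j-1}$ for $j\ge2$, so that $\|A\|\le3$. Consider (1) in the variables $(x,s)\in\mathbb R^n\times\mathbb R^n$, with*

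$$f=\tfrac12\|x\|^2-4\|Ax\|^2+4\sum_js_j,\qquad G=(Ax,s),$$

$$\mathcal K=\{(u,s):s_j\ge u_j^2+\pi_j(u_j)\ \ \forall j\}.$$

*Suppose that all entries of $a=(a',a'')$ and $b=(b',b'')$ lie in $[-1/36,1/36]$. Then global minimizers exist, and all KKT points have norm $O(n)$. Yet at the KKT point of any global minimizer, every modulus of isolated calmness is at least $2^{n-1}$.*

To verify this, put $c_j=4-a_j''\in[3,5]$ and $u=Ax+b'$. Eliminating $s$ leaves the objective

$$\psi(x)+\sum_jc_j\pi_j(u_j),$$

where $\psi$ is quadratic with Hessian $I-2A^{\mathsf T}\operatorname{Diag}(a'')A$. The eigenvalues of this Hessian lie in $[1/2,3/2]$. Moreover, $\|\nabla\psi(0)\|=O(\sqrt n)$, and $\pi_j$ is nonnegative and $\ell_j$-Lipschitz. The existence of minimizers and the bound on the KKT points follow.

Let $x$ be a global minimizer. Changing $x_j$ by $\pm\ell_j$ changes none of the terms $\pi_k(u_k)$. Hence $|\partial\psi/\partial x_j|\le3\ell_j/4$. In the coordinates $u$, this gives

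$$\Big|\frac{\partial\psi}{\partial u_j}\Big|=\Big|\sum_{k\ge j}2^{k-j}\frac{\partial\psi}{\partial x_k}\Big|\le\ell_j.\tag{9}$$

Changing $x_j$ by $\pm\ell_{j+1}$ changes no term $\pi_k(u_k)$ with $k\ne j$. If $\operatorname{dist}(u_j,\ell_j\mathbb Z)\ge\ell_{j+1}$, one of these two changes lowers the objective, because $3/2-2c_j<0$. If the distance is positive and smaller than $\ell_{j+1}$, then $c_j|\pi_j'(u_j)|\ge9\ell_j/4$, and (9) contradicts stationarity. So $u_j\in\ell_j\mathbb Z$ for all $j$.

By (9), each $-\partial\psi/\partial u_j$ is interior to the subdifferential $[-c_j\ell_j,c_j\ell_j]$ of $c_j\pi_j$ at $u_j$. Thus $u$ remains stationary when $b_1'$ is changed by a small $\epsilon$, and the multipliers vary continuously. But $x_n$ then changes by $-2^{n-1}\epsilon$, which proves the claim.

For $\bar p=0$ and $\sigma=1/(200\sqrt n)$, Chebyshev's inequality shows that the assumption of Example 3 holds with probability greater than $3/4$.

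**5. The smoothed complexity of splitting methods.** Let $S$ be maximal monotone. Let $M\ne0$ be self-adjoint and positive semidefinite, and write $\|z\|_M^2=\langle z,Mz\rangle$. Consider the step $z^+=\mathcal J(z)$ defined by

$$z^+\in S\big(p+M(z-z^+)\big).\tag{10}$$

We assume that (10) always has a unique solution and that

$$\|\mathcal J(z)-\mathcal J(z')\|\le\Gamma\|z-z'\|_M,\tag{11}$$

where $M$ and $\Gamma$ do not depend on $p$. If $M$ is positive definite, this holds with $\Gamma=\lambda_{\min}(M)^{-1/2}$. For $S=S_{\rm KKT}$ and $M$ a multiple of the identity, (10) is the proximal method of multipliers. PDHG and ADMM also have this form [6, 8], as we check below for conic programs.

Besides the plain iteration $z^{k+1}=\mathcal J(z^k)$, we consider the restarted Halpern iteration, which is used for linear programming in [20]. Define the residual $\operatorname{res}(z)=\|z-\mathcal J(z)\|_M$. From an anchor $v^0$, compute

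$$v^{k+1}=\frac1{k+2}v^0+\frac{k+1}{k+2}\mathcal J(v^k)$$

until $\operatorname{res}(v^k)\le\operatorname{res}(v^0)/2$. Then take $v^k$ as the next anchor. Both methods start at the origin.

THEOREM 12. *Assume (11), let $p$ be given by (3), and fix $R>0$. Let $\Omega$ be the event that $S(p)$ contains a point $z^*$ with $\|z^*\|\le R$. Put*

$$D=\|M\|^{1/2}R,\qquad\Theta=2000\sqrt N\,\|M\|\,(R+\Gamma D)/\sigma.$$

(i) *Let $\delta\in(0,1)$. On $\Omega$, outside an event of probability at most $\delta$, the plain iteration satisfies, for all $k\ge0$,*

$$\|z^{k+1}-z^*\|_M^2\le\frac{\|z^k-z^*\|_M^2}{1+\delta^2/\Theta^2},\qquad\|z^{k+1}-z^*\|\le\frac{\Gamma D}{(1+\delta^2/\Theta^2)^{k/2}}.$$

(ii) *For $\varepsilon\in(0,1)$, let $k_\varepsilon$ be the number of steps that the restarted Halpern iteration takes to reach a residual of at most $\varepsilon D$. Then*

$$\mathbb E[k_\varepsilon\mathbf 1_\Omega]\le4\,\lceil\log_2(1/\varepsilon)\rceil\,\big(2+\Theta\ln(1/\varepsilon)\big).$$

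*Proof.* Let $Z=(R+\Gamma D)\mathbb B$ and $\mu=\|M\|\kappa_Z(p)$. By Theorem 9, $\mathbb P\{\mu>t\}\le\Theta/t$.

On $\Omega$ we have $\mathcal J(z^*)=z^*$. Monotonicity and (10) give

$$\|\mathcal J(z)-z^*\|_M^2+\operatorname{res}(z)^2\le\|z-z^*\|_M^2.\tag{12}$$

So every iterate $z$ of either method satisfies $\|z-z^*\|_M\le D$. By (11), $\mathcal J(z)\in Z$. Definition 2 and (10) then yield

$$\|\mathcal J(z)-z^*\|_M\le\|M\|^{1/2}\kappa_Z(p)\,\|M(z-\mathcal J(z))\|\le\mu\operatorname{res}(z).\tag{13}$$

Outside an event of probability at most $\delta$, we have $\mu\le\Theta/\delta$. Part (i) follows from (11), (12) and (13).

For part (ii), note that $\mathcal J$ induces a nonexpansive mapping of the Euclidean space $(\mathcal E/\ker M,\|\cdot\|_M)$. Lieder's theorem [19] on the Halpern iteration of such a mapping gives

$$\operatorname{res}(v^k)\le\frac{2\|v^0-z^*\|_M}{k+1}.$$

Hence a restart occurs within $4\|v^0-z^*\|_M/\operatorname{res}(v^0)$ steps. By (13), this number is at most $4(1+\mu)$. It is also at most $4/\varepsilon$ as long as $\operatorname{res}(v^0)>\varepsilon D$. Since $\operatorname{res}(0)\le D$ by (12), at most $\lceil\log_2(1/\varepsilon)\rceil$ restarts are needed. Finally,

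$$\mathbb E\min\{1+\mu,1/\varepsilon\}\le1+\int_0^{1/\varepsilon}\min\{1,\Theta/t\}\,dt\le2+\Theta\ln(1/\varepsilon).\qquad□$$

We now remove the bound $R$ for the linear conic program

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in K.\tag{14}$$

Here $K\subset\mathbb R^n$ is any closed convex cone, with polar $K^\circ$, and $A\in\mathbb R^{m\times n}$ with $m,n\ge1$. Put $N=m+n$. The KKT points $z=(x,y)$ of (14) are given by

$$Ax=b,\qquad x\in K,\qquad A^{\mathsf T}y-c\in K^\circ,\qquad\langle c,x\rangle=\langle b,y\rangle.\tag{15}$$

They form the set $S(-c,b)$, where $S^{-1}(x,y)=(\mathcal N_K(x)-A^{\mathsf T}y)\times\{Ax\}$ is maximal monotone. For

$$M=\begin{bmatrix}\beta^{-1}I&A^{\mathsf T}\\A&H\end{bmatrix},$$

the step (10) reads

$$x^+=\Pi_K\big(x+\beta(A^{\mathsf T}y-c)\big),\qquad y^+=y+H^{-1}\big(b-A(2x^+-x)\big).$$

We use the following two choices.

- *PDHG* is the case $H=\beta^{-1}I$, and we take $\beta=1/(2\|A\|)$. The eigenvalues of $M$ lie in $[\|A\|,3\|A\|]$, so (11) holds with $\Gamma\|M\|^{1/2}\le\sqrt3$.
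- *ADMM*, applied to the dual of (14) with unit penalty and unit step length, is the case $\beta=1$ and $H=AA^{\mathsf T}$. It is defined when $s_A:=\min_{\|y\|=1}\|A^{\mathsf T}y\|>0$. Put $\xi=x+A^{\mathsf T}y$. Then $\|z\|_M=\|\xi\|$, $x^+=\Pi_K(\xi-c)$ and $AA^{\mathsf T}y^+=b+A(\xi-2x^+)$. Both $x^+$ and $\xi-2x^+$ are nonexpansive functions of $\xi$. Thus (11) holds with $\Gamma=1+1/s_A$, and $\|M\|=1+\|A\|^2$.

The size of the solution will be controlled by Renegar's distances to infeasibility [24]. The next lemma estimates them by varying one column at a time, in the spirit of [12].

LEMMA 13. *Let $C_1\subset\mathbb R^k$ and $C_2\subset\mathbb R^l$ be closed convex cones. Let $B\in\mathbb R^{l\times k}$ have independent Gaussian entries with arbitrary means and variance $\sigma^2$. Put*

$$\rho=\inf\{\operatorname{dist}(Bv,C_2):v\in C_1,\ \|v\|=1\}.$$

*Then $\mathbb P\{0<\rho<\epsilon\}\le2k^{3/2}l^{1/2}\epsilon/\sigma$ for all $\epsilon>0$.*

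*Proof.* Let $C\subset\mathbb R^l$ be a nonempty convex set, let $\xi=\bar\xi+\sigma g$, and let $r>0$. The mapping

$$V(u)=\Pi_{r\mathbb B}(u-\Pi_{\operatorname{cl}C}(u))$$

is Lipschitz, and it is the gradient of a convex nondecreasing function of $\operatorname{dist}(u,C)$. So its derivative is positive semidefinite almost everywhere. Where $0<\operatorname{dist}(u,C)<r$, this derivative has the eigenvalue $1$ in the normal direction. The boundary of $C$ has measure zero, so Lemma 4 gives

$$\mathbb P\{\xi\notin C,\ \operatorname{dist}(\xi,C)<r\}\le\mathbb E\operatorname{div}V(\xi)\le r\sqrt l/\sigma.\tag{16}$$

Let $B_j$ denote the columns of $B$. The convex sets

$$C_j^\pm=C_2-\Big\{\sum_{i\ne j}v_iB_i:v\in C_1,\ v_j=\pm1\Big\}$$

are independent of $B_j$. If $\rho>0$, then $\pm B_j\notin C_j^\pm$. Every unit vector has an entry of size at least $k^{-1/2}$. So if $\rho<\epsilon$, then $\operatorname{dist}(\pm B_j,C_j^\pm)<\epsilon\sqrt k$ for some $j$ and some sign. Apply (16) conditionally on the other columns, and sum over the $2k$ choices. □

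THEOREM 14. *There is an absolute constant $C_0$ with the following property. Let $K$ be any closed convex cone. Let $(A,b,c)$ be obtained from data of Frobenius norm at most $1$ by adding independent centered Gaussian variables of variance $\sigma^2$ to all entries, where $0<\sigma\le1/N$. Let $\delta\in(0,1)$ and $\Lambda=N/(\sigma\delta)$. With probability at least $1-\delta$, one of the following holds:*

(i) *problem (14) has no KKT point;*

(ii) *it has exactly one KKT point $z^*$, and both PDHG and ADMM, with the parameters above and started at the origin, satisfy*

$$\|z^k-z^*\|\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1)\text{ and all }k\ge C_0\Lambda^{14}\ln(\Lambda/\varepsilon).$$

*Proof.* Define

$$\rho_1=\inf_{x\in K,\ \|x\|=1}\operatorname{dist}\big((Ax,\langle c,x\rangle),\{0\}\times\mathbb R_-\big),$$

$$\rho_2=\min_{\|y\|=1}\operatorname{dist}\big((A^{\mathsf T}y,-\langle b,y\rangle),K^\circ\times\mathbb R_-\big).$$

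Choosing the sign of $y$ so that $\langle b,y\rangle\ge0$ shows that $s_A\ge\rho_2$.

Conditionally on $A$, the parameter $p=(-c,b)$ has the form (3). Apply Theorem 9 to balls of integer radius and let $t\to\infty$. This shows that almost surely there is at most one KKT point. Suppose that $z^*=(x,y)$ is the only one.

We claim that $\rho_1>0$ and $\rho_2>0$. If $\rho_1=0$, there is a unit vector $\hat x\in K$ with $A\hat x=0$ and $\langle c,\hat x\rangle\le0$. By (15), $\langle c,\hat x\rangle=0$, so $(x+\hat x,y)$ is a second KKT point. If $\rho_2=0$, there is a unit vector $\hat y$ with $A^{\mathsf T}\hat y\in K^\circ$ and $\langle b,\hat y\rangle\ge0$. Then $\langle b,\hat y\rangle=0$, and $(x,y+\hat y)$ is a second KKT point. This proves the claim.

Put $\epsilon=\sigma\delta/(8N^2)$ and $L=\sqrt{8/\delta}$. By Lemma 13, each event $\{0<\rho_i<\epsilon\}$ has probability at most $\delta/4$. The data have at most $N^2$ entries, so $\mathbb E\|(A,b,c)\|_F^2\le2$. Hence $\|(A,b,c)\|_F>L$ has probability at most $\delta/4$. We exclude these three events.

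With $\nu=\langle c,x\rangle=\langle b,y\rangle$, the conditions (15) now give

$$\epsilon\|x\|\le L+\max\{\nu,0\},\qquad\epsilon\|y\|\le L+\max\{-\nu,0\}.$$

If $\nu\le0$, then $\|x\|\le L/\epsilon$ and $|\nu|\le L^2/\epsilon$, so $\|y\|\le2L^2/\epsilon^2$. The case $\nu\ge0$ is symmetric. In both cases,

$$\|z^*\|\le R:=\frac{3L^2}{\epsilon^2}=\frac{1536\,N^4}{\sigma^2\delta^3}.$$

The number $R$ is deterministic, while $M$ and $\Gamma$ depend only on $A$. We may therefore apply Theorem 12(i) conditionally on $A$, with $\delta/8$ in place of $\delta$ for each of the two methods. The total excluded probability is at most $\delta$.

On the remaining event, $\|A\|\le L$ and $s_A\ge\epsilon$. For both methods this gives $\|M\|\le9/\delta$ and $\Gamma\|M\|^{1/2}=O(N^2\sigma^{-1}\delta^{-3/2})$. Consequently,

$$\Theta/\delta=O\big(N^{13/2}\sigma^{-4}\delta^{-13/2}\big)=O(\Lambda^7),\qquad\Gamma D=O(\Lambda^6).$$

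The iteration bound follows from Theorem 12(i). □

Theorem 14 covers semidefinite programming through an isometric identification of symmetric matrices with vectors. We have not tried to optimize its exponent.

**6. Conclusions.** For a convex problem (1) with an arbitrary closed convex set $\mathcal K$, a Gaussian canonical perturbation yields robust isolated calmness with explicit constants, with high probability, at any KKT point in a prescribed compact set. The modulus is governed by the Gaussian width of that set, and the underlying tail bound is optimal up to an absolute factor. This gives polynomial smoothed iteration bounds for ADMM and PDHG over every closed convex cone.

Two questions remain. First, our bound in expectation concerns the restarted Halpern iteration. For the plain iteration we have only a bound with high probability, and we do not know whether its expected iteration count is also polylogarithmic in $1/\varepsilon$. Second, the set in Example 3 has exponentially many faces in the relevant region. We do not know for which structured classes of nonconvex problems a polynomial bound holds at global minimizers.
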